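\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[sort,compress]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Demand Response without Baselines:\\ Exact Minimax Regret against Fully Rational Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to run an incentive-based Demand Response (DR) program when consumers have unknown concave utilities and plan over the whole program. The existing regret guarantee for learning baselines online needs quadratic utilities and a limited look-ahead. We determine the exact minimax regret over all mechanisms, for every compact class of consumers that is closed under aggregation. It is approached by menus of two-part tariffs whose terms never depend on past consumption, so estimating baselines has no worst-case value. A menu of $n$ tariffs is within $\mathcal{O}(1/n)$ of the optimum, whatever the dimension of the class, and a single tariff is within a factor $e$ for the full-information benchmark. Both bounds are tight. The exact formula extends to every discount sequence. We also give an online mechanism that attains the minimax regret up to $o(T)$ over $T$ days without knowing the distribution of supply costs. For quadratic utilities, the fraction of the ideal savings that can be guaranteed is exactly the fraction of the mean square cost that the baseline covariates do not explain, and it is attained online with an $\mathcal{O}(\log T)$ loss.
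\end{abstract}

\section{Introduction}

An incentive-based Demand Response (DR) program pays consumers for using less electricity than they otherwise would. The System Operator (SO) cannot observe this counterfactual consumption, which is called the baseline, and usually estimates it from earlier meter readings. A consumer who understands the rule can then consume more today in order to be paid more later \cite{chao,vuelvas}.

Muthirayan and Khargonekar \cite{mk} formulated this as an online learning problem. In their model the consumer has a quadratic utility and looks $m$ days ahead. For fixed $m$, they show that least-squares baselines with perturbed prices have regret $\mathcal{O}((\log T)^2)$ over $T$ days. They leave general utilities as an open problem.

The limited look-ahead is an essential restriction, because it makes the reward for manipulation fade as data accumulate. A firm or an automated controller can optimize over the whole contract. Its utility need not be quadratic, and storage can couple its decisions across days. Such consumers are also named as an open direction in recent work on DR pricing \cite{shang}. The basic design question is therefore still unanswered: among all ways of estimating, eliciting or dispensing with baselines, which is best against a fully rational consumer, and what does it achieve?

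{\bf Contribution}: We answer this question for every compact set of possible demand functions that is convex. Convexity means that a mixture of two possible loads is again a possible load, as is natural when participants can be aggregators. Our results are the following.
\begin{enumerate}
\item We give the exact minimax regret over all dynamic, randomized and report-based mechanisms, as the limit of explicit concave programs. A menu of $n$ two-part tariffs, with no baseline, is within $\mathcal{O}(1/n)$ of it (Theorem~\ref{thm:main}). A formula of the same kind holds for every discount sequence (Theorem~\ref{thm:discount}).
\item A single tariff is within a factor $e$ of the minimax regret for the full-information benchmark. If inflexible loads are possible, it also attains the best guaranteed share of the gains from DR. Neither $e$ nor the order $1/n$ can be improved (Theorem~\ref{thm:single}).
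\item When the distribution of costs is unknown, an online mechanism attains the minimax regret up to $o(T)$ (Theorem~\ref{thm:online}).
\item For quadratic utilities we find the best guaranteed savings in closed form. Sublinear regret in the sense of \cite{mk} is possible if and only if the cost is orthogonal to the baseline covariates, and then $\mathcal{O}(\log T)$ regret is attainable. With the constant cost of \cite{mk}, every mechanism has linear regret (Theorem~\ref{thm:quad}).
\end{enumerate}

\subsection{Related Works}

The relevant literature falls into three groups: (a) baseline mechanisms, (b) learning with strategic agents and (c) robust screening.

\emph{Baseline mechanisms} that elicit reports are designed in \cite{mkpv,srd}. Chao \cite{chao} argues for contractual baselines in place of estimated ones. Astier and L\'eautier \cite{al} show that incentive compatible peak-time rebates amount to a form of critical-peak pricing. These works do not determine the least regret attainable by an arbitrary mechanism.

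\emph{Learning with strategic agents} mostly relies on impatience. Amin et al.\ \cite{ars} show that a seller facing an undiscounted buyer has linear regret. Haghtalab et al.\ \cite{hlnw} use delays to learn from discounting agents, and Zuo \cite{zuo} finds the optimal order of regret for selling one item with menus. Balseiro et al.\ \cite{bkr} show that repeating a static mechanism is minimax optimal in a broad class of stationary problems. Such a reduction leaves the static problem to be solved, and in DR the private information in that problem is an entire utility function.

\emph{Robust screening} has been solved for particular classes of valuations. Bergemann and Schlag \cite{bs} obtain the minimax regret $1/e$ for one item. Additive valuations over several items are treated in \cite{carroll,krk,cz}. Bergemann et al.\ \cite{bhm} show that constant-share contracts have the best competitive ratio for a buyer with power utility who procures one good. Theorem~\ref{thm:main} assumes a linear supply cost, but it covers any number of goods, non-additive utilities and any convex compact class. By contrast, Bayesian problems with several goods can need arbitrarily large menus even for a constant-factor approximation \cite{hn}.

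Our proofs borrow several ideas. Bounding a guarantee through ordered actions, and the optimum through ordered types, follows Du \cite{du} and Brooks and Du \cite{bd}. The telescoping of incentive constraints goes back to Myerson \cite{myerson}, and Lemma~\ref{lem:key} is a relative of Toland's duality \cite{toland}. Algorithm~\ref{alg:main} uses no-regret learning on dual variables, as in \cite{ad}. The projection in Theorem~\ref{thm:quad} resembles Baker's measure of distortion in performance pay \cite{baker}. The new step is to mix consumers through their demand functions. This makes the upper bound for tariffs coincide with the lower bound for all mechanisms. The outcome is analogous to the near-optimality of affine estimators over convex classes \cite{donoho}.

{\bf Notation}: We write $x_{i:j}$ and $x^{i:j}$ for finite sequences, and $y^+=\max\{y,0\}$. The Euclidean norm is $|\cdot|$, and $|w|_\Sigma^2=w^\top\Sigma w$. The symbol $\widetilde{\mathcal{O}}$ hides logarithmic factors.

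\section{Demand Response Formulation}

We describe the problem for one consumer. Remark~\ref{rem:many} treats several consumers.

\subsection{DR Setting}

The program runs on days $t=1,\dots,T$. Each day begins with a public state $s_t$ in a finite set $\mathcal{S}$, which may include the weather and market conditions. The SO's unit cost of supply is $c_t=c(s_t)$. It can have either sign, so it may be measured net of retail revenue. The law of $s_{1:T}$ is arbitrary, and until Section~\ref{sec:online} both parties know it.

Let $\cH$ be the finite-dimensional space of real sequences $y_{1:T}$ in which $y_t$ is a function of $s_{1:t}$, identified when almost surely equal. Its inner product is
\[
\ip{y}{z}=\E\sum_{t=1}^T y_tz_t .
\]
Costs, prices and consumption plans are elements of $\cH$.

A \emph{mechanism} is any rule, announced in advance, that determines messages and payments from the public states, the meter readings, the consumer's messages and coin flips independent of the states. A strategy of the consumer induces a total payment $P$ to her and, for each outcome of all coin flips, a plan $q\in\cH$. The available strategies and their outcomes do not depend on her utility. Averaging, regression, self-reported baselines and randomized calls are all special cases.

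\subsection{Consumer Model}

The consumer's expected utility from a plan $q$, net of her retail bill, is $v(q)$. The function $v:\cH\to[-\infty,\infty)$ is concave and upper semicontinuous, and need not be additive over days. We normalize $\max v=0$, so that staying out of the program is worth zero. Define
\begin{equation}
V(p)=\max_{q\in\cH}\{v(q)-\ip{p}{q}\},\qquad\text{so that}\qquad v(q)=\inf_{p\in\cH}\{V(p)+\ip{p}{q}\}.
\label{eq:conj}
\end{equation}
We assume that $V$ is finite and differentiable. This holds, for example, when $v$ is strictly concave and either has a compact domain or is quadratic. We call $V$ the consumer's \emph{type}. By \eqref{eq:conj}, every differentiable convex $V$ with $V(0)=0$ is a type. Her \emph{demand} at the incentive prices $p$ and her \emph{baseline} are
\[
q_V(p)=-\nabla V(p),\qquad b_V=q_V(0).
\]

\begin{assumption}
\label{as:convex}
The type belongs to a known nonempty convex set $\Theta$, which is compact for pointwise convergence of $V$ and $q_V$.
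\end{assumption}

The type $\sigma V+(1-\sigma)V'$ has demand $\sigma q_V+(1-\sigma)q_{V'}$, so convexity is closure under aggregation. Bounds on capacity, bounds on the slope of demand and regression models for the baseline are all convex restrictions. The consumer of \cite{mk}, with utility curvature $d$ and mean baseline $b$, has
\begin{equation}
V(p)=-\ip{p}{b}+\tfrac{\kappa}{2}\ip{p}{p},\qquad \kappa=1/d.
\label{eq:quad}
\end{equation}
Any convex compact range for $(b,\kappa)$ satisfies Assumption~\ref{as:convex}.

{\it Consumer's Optimal Decision}: The consumer is fully rational. She chooses a strategy that maximizes her gain $G=\E[v(q)+P]$ over the whole program.

\begin{remark}[Private Shocks]
As in \cite{mk}, the consumer may also see private shocks after enrollment, independent of the states. Then $V(p)$ is her optimal expected payoff at prices $p$ less that at zero prices. Her consumption averaged over the shocks is the negative of a subgradient of $V$, so it equals $q_V(p)$. Our upper bounds use only these two facts and hold for all such consumers. Our lower bounds use consumers without shocks.
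\end{remark}

\subsection{System Operator's Objective}

The SO's expected cost is $C=\E[\ip{c}{q}+P]$, and its \emph{savings} are $\ip{c}{b_V}-C$. We consider mechanisms together with an optimal strategy for each type, under which $v(q)$, $\ip{c}{q}$ and $P$ are integrable. A mechanism is \emph{individually rational} (IR) if $G\ge0$ for every type. By \eqref{eq:conj},
\begin{equation}
C=G+\E[\ip{c}{q}-v(q)]\ \ge\ G-V(c).
\label{eq:first}
\end{equation}
An SO that knows $V$ therefore has least IR cost $-V(c)$, which it attains by paying $-V(c)-\sum_tc_tq_t$. Its savings are then $W(V)=\ip{c}{b_V}+V(c)\ge0$.

{\bf SO's Objective:} A \emph{benchmark} is any continuous convex function $C^*$ on $\Theta$. Let $D=\max C^*-\min C^*$. The regret of a mechanism and the minimax regret are
\[
R_T=\sup_{V\in\Theta}\{C(V)-C^*(V)\},\qquad R_T^*=\inf_{\text{IR mechanisms}}R_T .
\]

\begin{remark}[Regret Definition]
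The main examples are the affine benchmarks
\[
C^*_\alpha(V)=\ip{c}{b_V}-\alpha W(V),\qquad 0\le\alpha\le1 .
\]
The full-information cost is $C_1^*$. For the types \eqref{eq:quad}, paying the optimal price $c/2$ against the true baseline saves $\kappa\ip{c}{c}/4=W(V)/2$. Hence $C^*_{1/2}$ is the benchmark of \cite{mk}. For general utilities, the cost of paying any prescribed prices against the true baseline is also affine in $V$, and so is a benchmark.
\end{remark}

\section{Baseline-Free DR Mechanisms}

This section presents the mechanisms and states their properties. The proofs are in Section~\ref{sec:analysis}.

\subsection{Optimal Menus}

A \emph{tariff} consists of prices $p\in\cH$ and a lump sum $A$, and pays $A-\sum_tp_tq_t$. The prices may be drawn from a finite lottery, and $A$ may depend on the public states. Neither depends on consumption. Under a \emph{menu}, the consumer picks one tariff at enrollment, after which its lottery is drawn and announced. Let $R_T^{(n)}$ be the infimum of $R_T$ over IR menus of at most $n$ tariffs.

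Define the \emph{social cost} at prices $p$ by
\[
S_V(p)=\ip{c}{q_V(p)}-v(q_V(p))=\ip{c-p}{q_V(p)}-V(p).
\]
It is linear in $V$, and $\min_pS_V(p)=S_V(c)=-V(c)$.

\begin{definition}
\label{def:menu}
For prices $p^{1:n}\in\cH^n$, with $p^0=0$, let
\begin{align*}
f_k(V,p^{1:n})&=S_V(p^k)+kV(p^k)-(k-1)V(p^{k-1})-C^*(V),\qquad 1\le k\le n,\\
f_{n+1}(V,p^{1:n})&=-nV(p^n).
\end{align*}
Given $M_{1:n+1}$, tariff $k$ has prices $p^k$ and lump sum
\begin{equation}
A_k=\bar M-\frac1k\sum_{j=1}^kM_j,\qquad\text{where}\quad \bar M=\frac1n\sum_{j=1}^{n+1}M_j .
\label{eq:lump}
\end{equation}
\end{definition}

When the law of the states is known, we take $M_k=\max_V\E f_k(V,p^{1:n})$ and choose the lottery over $p^{1:n}$ to make $\bar M$ nearly minimal. This is a convex problem, and we will see that its value is the following quantity.

\begin{definition}
\label{def:value}
For $\mu>0$ and $n\ge1$, let
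\begin{align*}
m_\mu(V,V')&=\inf_{p\in\cH}\big\{S_V(p)+\mu\,[V(p)-V'(p)]\big\},\\
\Lambda_n&=\sup_{V_1,\dots,V_{n+1}\in\Theta}\ \frac1n\sum_{k=1}^n\big[m_k(V_k,V_{k+1})-C^*(V_k)\big].
\end{align*}
\end{definition}

The function $m_\mu$ may equal $-\infty$. It is an infimum of linear functions of $(V,V')$, so $\Lambda_n$ is the value of a concave program. We now state the main result.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{as:convex}, for every benchmark, every $T$ and every $n\ge1$,
\[
\Lambda_n-\frac Dn\ \le\ R_T^*\ \le\ R_T^{(n)}\ \le\ \Lambda_n .
\]
In particular, $R_T^*=\lim_n R_T^{(n)}=\lim_n\Lambda_n$. The lower bound holds even if the SO breaks the consumer's ties, and the upper bound holds however she breaks them.
\end{theorem}

Thus no use of meter data, reports or nonlinear payments improves on menus of tariffs. The next theorem describes what is lost by offering no choice at all. The \emph{inflexible twin} of $V$ is the type $p\mapsto-\ip{p}{b_V}$, which always consumes $b_V$.

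\begin{theorem}
\label{thm:single}
Let Assumption~\ref{as:convex} hold.
\begin{enumerate}
\item[(i)] For the benchmark $C_1^*$, we have $R_T^{(1)}\le\Lambda_1\le e\,R_T^*$.
\item[(ii)] Suppose that $\Theta$ contains the inflexible twin of each of its types. If some IR mechanism saves at least $\alpha W(V)$ for all $V$, then for every $\varepsilon>0$ a single IR tariff saves at least $\alpha W(V)-\varepsilon$ for all $V$.
\item[(iii)] For every $L>0$ there is an instance with benchmark $C_1^*$ and $D=L$ in which
\[
R_T^*\le\frac Le,\qquad R_T^{(1)}\ge L-1,\qquad R_T^{(n)}\ge\frac Le+\frac{L}{8en}-1\quad\text{for all }n.
\]
\end{enumerate}
\end{theorem}

Letting $L\to\infty$ in (iii) shows that the factor $e$ and the order $D/n$ are tight.

\begin{remark}[Role of Aggregation]
Theorem~\ref{thm:main} fails without convexity. Take one day, $c=\kappa=1$, the benchmark $C_1^*$, and only the two types \eqref{eq:quad} with $b=1$ and $b=3$. Paying $1/2$ when $q\in\{0,2\}$, and nothing otherwise, has zero regret when ties favor the SO. Under an IR menu, let $\bar p$ be the mean price chosen by the second type. Her regret is at least $(1-\bar p)^2/2$. The first type gains at least $2\bar p$ by copying her. By \eqref{eq:first}, the regret of the menu is at least the larger of these numbers, which is at least $1/3$.
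\end{remark}

\subsection{Online Learning of the Menu}
\label{sec:online}

We now drop the assumption that the SO knows the law of the states.

\begin{assumption}
\label{as:online}
The states are i.i.d.\ with a law unknown to the SO, and $|c(s)|\le1$. Utilities are additive over days, and demand on day $t$ is $q(p_t,s_t)$. The curve $q(\cdot,s)$ is continuous and nonincreasing, equals $1$ on $(-\infty,-1]$ and equals $0$ on $[1,\infty)$. The function $q$ lies in a known convex set $\cQ$ that is compact in the supremum norm. The benchmark is $C^*_\alpha$.
\end{assumption}

The boundary conditions say, after scaling, that consumption and net marginal utility are bounded. The type of $q$ is $V(p)=\E\sum_tV_q(p_t,s_t)$, where $V_q(u,s)=-\int_0^uq(y,s)\,dy$. For $u\in[-1,1]^n$, with $u^0=0$, the one-day versions of the functions in Definition~\ref{def:menu} are
\begin{align*}
F_k(q,u,s)&=(c(s)-u^k)\,q(u^k,s)+(k-1)\big[V_q(u^k,s)-V_q(u^{k-1},s)\big]\\
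&\qquad-(1-\alpha)\,c(s)\,q(0,s)+\alpha V_q(c(s),s),\qquad 1\le k\le n,\\
F_{n+1}(q,u,s)&=-nV_q(u^n,s).
\end{align*}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$T$, $n$, and an $\varepsilon$-net $\cQ_\varepsilon\subseteq\cQ$ of size $\cN$}
Set $\eta=(6n)^{-1}\sqrt{8\ln\cN/T}$ and announce the procedure.\;
Let the consumer choose a tariff $j\in\{1,\dots,n\}$.\;
\For{$t=1,\dots,T$}{
For each $k\le n+1$, let $\hat q_{k,t}$ be the average of the $q\in\cQ_\varepsilon$ with weights proportional to $\exp\big(\eta\sum_{\tau<t}F_k(q,p_\tau^{1:n},s_\tau)\big)$.\;
Observe $s_t$, and let $p_t^{1:n}$ minimize $\sum_{k=1}^{n+1}F_k(\hat q_{k,t},u,s_t)$ over $u\in[-1,1]^n$.\;
Post the price $p_t^j$, serve $q_t$, and pay $-p_t^jq_t$.\;
}
Set $M_k=\max_{q\in\cQ}\sum_tF_k(q,p_t^{1:n},s_t)$ for each $k$, and pay $A_j$ as given by \eqref{eq:lump}.\;
\caption{Online Tariff Menu (OTM)}
\label{alg:main}
\end{algorithm}

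\begin{theorem}
\label{thm:online}
Let Assumption~\ref{as:online} hold, and let $\cE=5\sqrt{T\ln\cN}+3\varepsilon T$. Let $R_T^*$ be the minimax regret of an SO that knows the law of the states. For every such law, OTM is IR and has regret at most $\Lambda_n+(n+1)\cE$. In particular,
\begin{align*}
R_T&\le R_T^*+2\sqrt{2T\cE}+2\cE &&\text{for } n=\big\lceil\sqrt{2T/\cE}\,\big\rceil,\\
R_T&\le e\,R_T^*+2\cE &&\text{for } n=1\text{ and }\alpha=1 .
\end{align*}
\end{theorem}

By compactness, $\varepsilon$ can be chosen so that $\cE=o(T)$. If $\cQ$ has dimension $r$, the two excess terms are $\widetilde{\mathcal{O}}(r^{1/4}T^{3/4})$ and $\widetilde{\mathcal{O}}(\sqrt{rT})$ for $T\ge r$. For $n\ge2$ the consumer uses the true law to choose her tariff. For $n=1$ she has nothing to choose and cannot affect later terms, so her beliefs, look-ahead and discounting are irrelevant.

\subsection{Quadratic Utilities}

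For the types \eqref{eq:quad} the answer is explicit. Let the states be i.i.d., with $|c_t|\le1$ and $\E c_t^2>0$. Let $x_t=x(s_t)$ be covariates with $|x_t|\le1$ and $\Sigma=\E x_tx_t^\top\succeq\lambda I$ for a known $\lambda>0$. The baseline is $b_t=\theta^\top x_t$. The unknowns are $\kappa\in[0,\bar\kappa]$ and $\theta\in\mathcal{B}$, where $\bar\kappa>0$ and $\mathcal{B}$ is a convex compact set with nonempty interior on which $|\theta|\le B$. Put
\[
w^*=\Sigma^{-1}\E[c_tx_t],\qquad \phi^*=1-\frac{|w^*|_\Sigma^2}{\E c_t^2},\qquad J(\kappa)=\frac{\kappa T\,\E c_t^2}{4}.
\]
Here $J(\kappa)$ is the savings of the ideal program of \cite{mk}, and $\phi^*$ is the fraction of the mean square cost left unexplained by regression on $x_t$. Consider the single tariff with upfront payment $B/\lambda$ and prices
\begin{equation}
p_t=\tfrac12(c_t-w_t^\top x_t),\qquad w_{t+1}=w_t+\frac{2}{\lambda t+2}\,(c_t-w_t^\top x_t)\,x_t,\qquad w_1=0 .
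\label{eq:lms}
\end{equation}

\begin{theorem}
\label{thm:quad}
In this model the following hold.
\begin{enumerate}
\item[(i)] The tariff \eqref{eq:lms} is IR. For every type and every $T$, it saves at least
\[
\phi^*J(\kappa)-\kappa(2+\ln T)/\lambda^2-2B/\lambda .
\]
\item[(ii)] Let $\phi\in(\phi^*,1]$, and let $\kappa_0\in(0,\bar\kappa]$ satisfy $\kappa_0w^*\in\mathcal{B}-\mathcal{B}$. For every IR mechanism, the worst-case shortfall of its savings below $\phi J(\kappa)$ is at least
\[
(\phi-\phi^*)\exp\Big(-1-\frac{2-\phi}{\phi-\phi^*}\Big)J(\kappa_0)=\Omega(T).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[What Should Be Learned]
The rule \eqref{eq:lms} regresses the SO's own cost on the covariates and never fits consumption. Its guarantee holds for any look-ahead. If $\E[c_tx_t]=0$, its regret in the sense of \cite{mk} is $\mathcal{O}(\log T)$, and otherwise every mechanism has linear regret. With a constant cost and baseline, as in \cite{mk}, we have $\phi^*=0$ and $R_T^*\ge e^{-2}J(\kappa_0)$. If the baseline is constant and the cost takes one nonzero value on a fraction $\varrho$ of the days, then $\phi^*=1-\varrho$. Adding covariates with private coefficients can only lower $\phi^*$.
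\end{remark}

\subsection{Discounting Consumers}

Finally, let utilities be additive over days, so that $V(p)=\sum_tV_t(p_t)$, where $V_t$ is a type for day $t$ alone. Let $g_t=\E[v_t(q_t)+P_t]$ be the gain on day $t$. The consumer maximizes $\sum_t\gamma_tg_t$ for known weights with $\gamma_1=1$ and $0<\gamma_t\le1$. The SO does not discount, and enrollment is binding. Here IR means that $g_t\ge0$ for every $t$. Some condition of this kind is needed, since otherwise the SO could profit without limit by lending \cite{zuo}. Define $\Lambda_n^\gamma$ by replacing $m_k(V,V')$ in Definition~\ref{def:value} with $\sum_tm_{k\gamma_t}(V_t,V'_t)$.

\begin{theorem}
\label{thm:discount}
Under Assumption~\ref{as:convex}, if the consumer follows the SO's recommendation when indifferent, the minimax regret in this model is $\lim_n\Lambda_n^\gamma$.
\end{theorem}

\begin{remark}[Scope]
Our results assume commitment, risk neutrality and a linear supply cost. Prices and daily payments can be negative. For non-quadratic utilities, a benchmark that optimizes the rebate price separately for each type need not be convex, and is then not covered. We do not claim that the excess terms in Theorems~\ref{thm:online} and~\ref{thm:quad} are optimal, or that OTM is efficient for large $\cQ$.
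\end{remark}

\section{Regret Analysis}
\label{sec:analysis}

We begin with the guarantee of a menu.

\begin{lemma}
\label{lem:menu}
Let $M_{1:n+1}$ be numbers or functions of $s_{1:T}$ with $\E M_k\ge\E f_k(V,p^{1:n})$ for all $k$ and all $V\in\Theta$. Then the menu of Definition~\ref{def:menu} is IR and has regret at most $\E\bar M$, however ties are broken.
\end{lemma}

\begin{proof}
From \eqref{eq:lump}, with $A_0=0$,
\[
kA_k-(k-1)A_{k-1}=\bar M-M_k,\qquad nA_n=M_{n+1}.
\]
Under tariff $k$, type $V$ consumes $q_V(p^k)$ and gains $U_k=\E[V(p^k)+A_k]$. The SO's cost is then $\E S_V(p^k)+U_k$. Since $nU_n=\E[M_{n+1}-f_{n+1}(V,p^{1:n})]\ge0$, the menu is IR. If she chooses tariff $k$, then $(k-1)(U_k-U_{k-1})\ge0$. Therefore
\begin{align*}
C(V)-C^*(V)&\le\E S_V(p^k)+kU_k-(k-1)U_{k-1}-C^*(V)\\
&=\E\big[f_k(V,p^{1:n})+\bar M-M_k\big]\le\E\bar M. \qedhere
\end{align*}
\end{proof}

Next we optimize the prices. We use the following form of Fan's minimax theorem \cite{fan}. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $\Phi:X\times Y\to\mathbb{R}$ is continuous and concave in $x$ and convex in $y$, then $\inf_y\max_x\Phi=\max_x\inf_y\Phi$.

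\begin{lemma}
\label{lem:minimax}
Under Assumption~\ref{as:convex}, $R_T^{(n)}\le\Lambda_n$.
\end{lemma}

\begin{proof}
Collecting the terms that contain each $p^k$ gives
\begin{equation}
\sum_{k=1}^{n+1}f_k(V_k,p^{1:n})=\sum_{k=1}^n\Big[S_{V_k}(p^k)+k\big(V_k(p^k)-V_{k+1}(p^k)\big)-C^*(V_k)\Big].
\label{eq:regroup}
\end{equation}
Let $X=\Theta^{n+1}$, let $Y$ be the set of finite lotteries over $p^{1:n}$, and let $\Phi$ be $1/n$ times the expectation of \eqref{eq:regroup}. This function is continuous and concave on $X$, and affine on $Y$. Since the prices $p^k$ can be chosen separately, $\max_x\inf_y\Phi=\Lambda_n$. With $M_k=\max_V\E f_k(V,p^{1:n})$ we have $\bar M=\max_x\Phi$. By the minimax theorem, $\bar M$ can be made arbitrarily close to $\Lambda_n$. Lemma~\ref{lem:menu} completes the proof.
\end{proof}

The quantity $m_\mu$ is defined through linear prices. The next lemma shows that it constrains every consumption plan, whichever mechanism produced it.

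\begin{lemma}
\label{lem:key}
Let $V,V'$ be types with utilities $v,v'$, and let $\mu\ge1$. For every $q$ with $v'(q)>-\infty$,
\[
m_\mu(V,V')\le\ip{c}{q}-\mu v'(q)+(\mu-1)v(q),
\]
where the last term is omitted if $\mu=1$.
\end{lemma}

\begin{proof}
Fix $z\in\cH$ and put $p=(c+(\mu-1)z)/\mu$, so that $c-p=(\mu-1)(p-z)$. By convexity of $V$,
\[
S_V(p)+\mu V(p)=(\mu-1)\big[V(p)+\ip{\nabla V(p)}{z-p}\big]\le(\mu-1)V(z).
\]
By \eqref{eq:conj},
\[
-\mu V'(p)\le-\mu v'(q)+\ip{c}{q}+(\mu-1)\ip{z}{q}.
\]
Adding the two inequalities gives
\[
m_\mu(V,V')\le\ip{c}{q}-\mu v'(q)+(\mu-1)\big[V(z)+\ip{z}{q}\big].
\]
The infimum of the last bracket over $z$ is $v(q)$, again by \eqref{eq:conj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Menus are mechanisms, so by Lemma~\ref{lem:minimax} only the first inequality remains. Fix an IR mechanism and types $V_{1:n+1}$ for which every $m_k(V_k,V_{k+1})$ is finite. Let $G_k$ and $C_k$ be the gain and the cost for type $V_k$.

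Apply Lemma~\ref{lem:key} with $\mu=k$ to the plan produced by the strategy of $V_{k+1}$, and take expectations under that strategy. Adding $(1-k+(k-1))\E P=0$, we obtain
\begin{align*}
m_k(V_k,V_{k+1})&\le C_{k+1}-kG_{k+1}+(k-1)\,\E[v_k(q)+P]\\
&\le C_{k+1}-kG_{k+1}+(k-1)G_k .
\end{align*}
The second line holds because $V_k$ could copy the strategy of $V_{k+1}$. The gains telescope when we sum over $k$, so
\begin{equation}
\sum_{k=1}^nm_k(V_k,V_{k+1})\le\sum_{k=2}^{n+1}C_k-nG_{n+1}\le\sum_{k=2}^{n+1}C_k .
\label{eq:telescope}
\end{equation}
Subtracting the benchmarks gives
\begin{equation}
\frac1n\sum_{k=1}^n\big[m_k(V_k,V_{k+1})-C^*(V_k)\big]\le\frac1n\sum_{k=2}^{n+1}\big[C_k-C^*(V_k)\big]+\frac{C^*(V_{n+1})-C^*(V_1)}{n}.
\label{eq:bayes}
\end{equation}
The right side is at most $R_T+D/n$. Now take the supremum over $V_{1:n+1}$ and the infimum over mechanisms.
\end{proof}

\begin{remark}[Several Consumers and Approximate IR]
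\label{rem:many}
Inequality \eqref{eq:bayes} bounds the average regret over the types $V_{2:n+1}$. Suppose that several consumers have types in a product of sets satisfying Assumption~\ref{as:convex}, and play an ex post equilibrium. Draw their types independently from these uniform laws. For each consumer, the other types act as coin flips of the mechanism, so the bounds add. The minimax total regret is therefore the sum of the individual values. Also, if IR is relaxed to $G\ge-\varepsilon$, then by \eqref{eq:telescope} the lower bound drops by only $\varepsilon$. Linear lower bounds thus persist under the asymptotic IR condition of \cite{mk}.
\end{remark}

To analyze a single tariff, we turn a pair of types into a long sequence of mixtures. Let $\beta(V)=C^*(V)+V(c)$. For the benchmark $C_\alpha^*$ this equals $(1-\alpha)W(V)$.

\begin{lemma}
\label{lem:pair}
Let $V,V'\in\Theta$ satisfy $\beta(V)\ge0$, $\beta(V')=0$ and $\ell:=m_1(V,V')-C^*(V)>0$. Then
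\[
R_T^*\ge\ell\exp\big(-1-\beta(V)/\ell\big).
\]
\end{lemma}

\begin{proof}
Fix integers $1\le a<n$. Let $V_k=\sigma_kV+(1-\sigma_k)V'$, where $\sigma_k=1$ for $k\le a$ and $\sigma_k=a/(k-1)$ for $k>a$.

For $k\le a$ we have $V_k=V_{k+1}=V$, so $m_k(V_k,V_{k+1})-C^*(V_k)=-\beta(V)$. For $k>a$ we have $k(V_k-V_{k+1})=\sigma_k(V-V')$, so
\[
S_{V_k}+k(V_k-V_{k+1})=\sigma_k(S_V+V-V')+(1-\sigma_k)S_{V'} .
\]
Since $S_{V'}\ge-V'(c)$ and $C^*$ is convex,
\[
m_k(V_k,V_{k+1})-C^*(V_k)\ge\sigma_k\ell-(1-\sigma_k)\beta(V')=\sigma_k\ell .
\]
Summing over $k$ gives $\Lambda_n\ge(a/n)\big[\ell\ln(n/a)-\beta(V)\big]$. Let $n\to\infty$ with $a/n\to\exp(-1-\beta(V)/\ell)$, and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
(i) Here $\beta\equiv0$, and $R_T^*\ge0$ by \eqref{eq:first}. Since $\Lambda_1$ is the supremum of $\ell$ over all pairs, Lemma~\ref{lem:pair} gives $\Lambda_1\le eR_T^*$.

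(ii) Use the benchmark $C_\alpha^*$, for which $R_T^*\le0$ by hypothesis. Suppose that $\Lambda_1>0$, and take a pair $(V,V')$ with $\ell>0$. By convexity $V'(p)\ge-\ip{p}{b_{V'}}$, so replacing $V'$ by its inflexible twin does not decrease $\ell$. The twin has $W=0$, and hence $\beta=0$. Lemma~\ref{lem:pair} now gives $R_T^*>0$, a contradiction. Thus $R_T^{(1)}\le\Lambda_1\le0$.

(iii) Take $T=1$, $c=1$ and $b=e^L$. Let $\rho(p)=p/(1-p)$ on $[0,1-e^{-L}]$, extended continuously by constants, and let $H(p)=\int_0^p\rho$. Then $H(1)=L$, and $(1-p)\rho(p)\le1$ for all $p$. Let $\Theta$ consist of the types $V_\sigma(p)=-bp+\sigma H(p)$ with $\sigma\in[0,1]$. We have $C_1^*(V_\sigma)=b-\sigma L$, so $D=L$.

Call $\tau=b\,\E p-A$ the fee of a tariff. Under that tariff, type $\sigma$ gains $\sigma\E H(p)-\tau$, and the regret is
\begin{equation}
\sigma L-\tau-\sigma\E[(1-p)\rho(p)]\ \ge\ \sigma L-\tau-1 .
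\label{eq:example}
\end{equation}
Following \cite{bs}, offer for each $y\in[0,1]$ the price $1$ with probability $y$ and $0$ otherwise, at the fee $L(e^{y-1}-e^{-1})$. The choice $y=0$ gives zero gain, so this mechanism is IR. Type $\sigma$ chooses $y=(1+\ln\sigma)^+$ and pays the fee $L(\sigma-1/e)^+$. Hence $R_T^*\le L/e$.

For a single tariff, IR at $\sigma=0$ forces $\tau\le0$. Then \eqref{eq:example} at $\sigma=1$ gives $R_T^{(1)}\ge L-1$.

Now take an IR menu of $n$ tariffs with regret $R$, and put $\zeta=(R+1)/L>0$. We must show that $\zeta\ge(1+1/(8n))/e$, so we may assume $\zeta<1/2$. The gain $G(\sigma)$ is the upper envelope of $n$ lines. The chosen fee $\tau(\sigma)$ is therefore constant inside each of at most $n$ intervals, and there $(G(\sigma)/\sigma)'=\tau(\sigma)/\sigma^2$.

By \eqref{eq:example}, $\tau(\sigma)-L(\sigma-\zeta)\ge0$. On an interval of length $l$ where $\tau$ is constant, this difference has integral at least $Ll^2/2$. Its integral over $[\zeta,1]$ is thus at least $L(1-\zeta)^2/(2n)\ge L/(8n)$. Since $G(1)\le R$ by \eqref{eq:first}, and $G(\zeta)\ge0$,
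\[
L\zeta\ge G(1)\ge\int_\zeta^1\frac{\tau(\sigma)}{\sigma^2}\,d\sigma\ge L\Big(\ln\frac1\zeta-1+\zeta\Big)+\frac{L}{8n}.
\]
This gives $\zeta\ge e^{-1+1/(8n)}\ge(1+1/(8n))/e$.
\end{proof}

We turn to the online mechanisms. We use the standard guarantee for exponential weights \cite[Theorem~2.2]{cbl}. Consider $\cN$ experts and any $T$ rounds of payoffs in an interval of length $l$. With rate $l^{-1}\sqrt{8\ln\cN/T}$, the total weighted-average payoff is at least that of the best expert minus $l\sqrt{(T/2)\ln\cN}$.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The prices and the $M_k$ depend only on the public states. For the type $V$ of any $q\in\cQ$,
\[
f_k(V,p^{1:n})=\E\sum_tF_k(q,p_t^{1:n},s_t)\le\E M_k .
\]
By Lemma~\ref{lem:menu}, OTM is IR and has regret at most $\E\bar M$.

Each $F_k$ is linear in $q$, with $|F_k(q,u,s)|\le3n\|q\|_\infty$. The exponential weights bound with $l=6n$, together with the approximation by the net, gives
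\[
M_k\le\sum_tF_k(\hat q_{k,t},p_t^{1:n},s_t)+n\cE .
\]
Summing over $k$ and using the choice of prices,
\begin{equation}
\bar M\le\sum_{t=1}^T\frac1n\min_{u\in[-1,1]^n}\sum_{k=1}^{n+1}F_k(\hat q_{k,t},u,s_t)+(n+1)\cE .
\label{eq:online}
\end{equation}

Fix curves $q^{1:n+1}$ in $\cQ$ and a state $s$. As in \eqref{eq:regroup}, the part of $\sum_kF_k(q^k,u,s)$ that depends on $u^k$ is
\[
(c(s)-u^k)\,q^k(u^k,s)+(k-1)V_{q^k}(u^k,s)-kV_{q^{k+1}}(u^k,s).
\]
This is constant for $u^k\ge1$, where both demands vanish. For $u^k\le-1$ its derivative is $-1-(k-1)+k=0$. So the minimum over $[-1,1]^n$ is also the minimum over $\mathbb{R}^n$. The infimum defining $m_k$ separates over days and histories, and therefore
\[
\Lambda_n=T\sup_{q^{1:n+1}}\E\Big[\frac1n\min_{u\in[-1,1]^n}\sum_{k=1}^{n+1}F_k(q^k,u,s_1)\Big].
\]
The curves $\hat q_{k,t}$ lie in $\cQ$ by convexity and are independent of $s_t$. Each summand in \eqref{eq:online} thus has expectation at most $\Lambda_n/T$, which proves the first claim. Assumption~\ref{as:online} implies Assumption~\ref{as:convex} and $D\le2T$. The two special cases then follow from Theorem~\ref{thm:main} and Theorem~\ref{thm:single}(i).
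\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
(i) Let $a=2/\lambda$, so that the step size is $\eta_t=a/(t+a)\le1$. Since $\Sigma\preceq I$, we have $a\ge2$. Put $\delta_t=w_t-w^*$ and $\xi_t=c_t-w^{*\top}x_t$. Then $\E[\xi_tx_t]=0$, $\E\xi_t^2\le1$, $|w^*|_\Sigma\le1$, and
\[
\delta_{t+1}=\delta_t+\eta_t(\xi_t-\delta_t^\top x_t)\,x_t .
\]
As $\delta_t$ is independent of $s_t$, we get $\E\delta_{t+1}=(I-\eta_t\Sigma)\E\delta_t$. Hence
\begin{equation}
|\E\delta_t|_\Sigma\le\prod_{j=1}^{t-1}\Big(1-\frac{2}{j+a}\Big)=\frac{a(a-1)}{(t+a-2)(t+a-1)},\qquad\sum_{t\ge1}|\E\delta_t|_\Sigma\le a .
\label{eq:bias}
\end{equation}
For the second moment, using $|x_t|\le1$,
\[
\E|\delta_{t+1}|^2\le\E|\delta_t|^2-(2\eta_t-\eta_t^2)\,\E|\delta_t|_\Sigma^2+\eta_t^2\le\Big(1-\frac{2}{t+a}\Big)\E|\delta_t|^2+\frac{a^2}{(t+a)^2}.
\]
Since $|\delta_1|^2\le1/\lambda\le a$, induction gives $\E|\delta_t|^2\le a^2/(t+a-1)$. Together with \eqref{eq:bias}, this yields
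\begin{equation}
\sum_{t=1}^T\E|w_t|_\Sigma^2\le T|w^*|_\Sigma^2+2a+a^2(1+\ln T)\le T|w^*|_\Sigma^2+a^2(2+\ln T).
\label{eq:second}
\end{equation}

Next, $\ip{p}{b}=-\frac12\sum_t\theta^\top\Sigma\,\E\delta_t$, so $|\ip{p}{b}|\le B/\lambda$ by \eqref{eq:bias}. The gain $V(p)+B/\lambda$ is therefore nonnegative. The consumer's demand is $b-\kappa p$, so the savings are
\[
\kappa\ip{c-p}{p}+\ip{p}{b}-\frac B\lambda\ \ge\ J(\kappa)-\frac\kappa4\sum_{t=1}^T\E|w_t|_\Sigma^2-\frac{2B}{\lambda}.
\]
Substituting \eqref{eq:second} proves (i).

(ii) The shortfall is the regret for the benchmark $C^*_{\phi/2}$. Choose $\theta,\theta'\in\mathcal{B}$ with $\theta'-\theta=\kappa_0w^*$. Let $V$ have parameters $(\theta,\kappa_0)$, and let $V'$ have parameters $(\theta',0)$. With $\xi$ as above,
\[
S_V(p)+V(p)-V'(p)=\ip{c}{b_V}+\kappa_0\ip{p}{p}-\kappa_0\ip{p}{\xi}.
\]
The minimum over $p$ is $\ip{c}{b_V}-\phi^*J(\kappa_0)$. Thus $\ell=(\phi-\phi^*)J(\kappa_0)$. Also $\beta(V)=(2-\phi)J(\kappa_0)$ and $\beta(V')=0$. Lemma~\ref{lem:pair} gives the bound.
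\end{proof}

It remains to adapt both bounds of Theorem~\ref{thm:main} to discounting.

\begin{proof}[Proof of Theorem~\ref{thm:discount}]
{\it Upper bound.} Let $V^\gamma(p)=\sum_t\gamma_tV_t(p_t)$. In Definition~\ref{def:menu}, replace the terms $V(p^k)$, $V(p^{k-1})$ and $V(p^n)$ by the corresponding values of $V^\gamma$, leaving $S_V$ and $C^*$ unchanged. The consumer chooses $k$ and reports a type $\hat V\in\Theta$. On each day $t$ she is paid $-p_t^kq_t-\hat V_t(p_t^k)$. On the first day she also receives $A_k+\E\hat V^\gamma(p^k)$.

The report cancels from her discounted gain, which is $U_k=\E V^\gamma(p^k)+A_k$. A truthful report is therefore optimal. With it, $g_1=U_k$, all later $g_t$ vanish, and the SO's cost is $\E S_V(p^k)+U_k$. The proofs of Lemmas~\ref{lem:menu} and~\ref{lem:minimax} now apply with $V^\gamma$ in place of $V$ in the same terms. They show that the minimax regret is at most $\Lambda_n^\gamma$ for every $n$.

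{\it Lower bound.} Fix an IR mechanism and types $V_{1:n+1}$ for which all the numbers $m_{k,t}:=m_{k\gamma_t}(V_{k,t},V_{k+1,t})$ are finite. Let $G_k$ now denote the discounted gain of $V_k$, and let $Z_k=\E[\ip{c}{q}-v_k(q)]$ under her strategy. Since $g_t\ge0$ and $\gamma_t\le1$, we have $G_k\ge0$ and $C_k\ge Z_k+G_k$. Put
\[
h=\Big\lceil\frac{1}{\min_t\gamma_t}\Big\rceil,\qquad K_t=\max_{V,V'\in\Theta}\big\{\E[c_tb_{V,t}]+V'_t(c_t)\big\}\ge0,\qquad K=\sum_tK_t .
\]
For a plan $q$ produced by the strategy of $V_{k+1}$, let $X_t=\E[c_tq_t]-v_{k+1,t}(q_t)$ and $Y_t=v_{k,t}(q_t)-v_{k+1,t}(q_t)$. Here the expectation is over the states only. Taking $p=0$ shows that $m_{k,t}\le\E[c_tb_{V_k,t}]$, and so
\[
X_t\ge-V_{k+1,t}(c_t)\ge m_{k,t}-K_t .
\]
For $k>h$, Lemma~\ref{lem:key} applied to day $t$ gives $X_t+(k\gamma_t-1)Y_t\ge m_{k,t}$. Combine these two inequalities, giving the second the weight $(k-h)\gamma_t/(k\gamma_t-1)\in[1-h/k,1]$. For $k\le h$, use the first alone. In both cases,
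\[
m_{k,t}\le X_t+(k-h)^+\gamma_tY_t+hK_t/k,
\]
where the middle term is omitted for $k\le h$.

Since $V_k$ could copy $V_{k+1}$, we have $\E\sum_t\gamma_tY_t\le G_k-G_{k+1}$. Summation by parts gives $\sum_{k=1}^n(k-h)^+(G_k-G_{k+1})\le\sum_{k=2}^{n+1}G_k$. Therefore
\[
\sum_{k=1}^n\sum_{t=1}^Tm_{k,t}\le\sum_{k=2}^{n+1}(Z_k+G_k)+hK(1+\ln n)\le\sum_{k=2}^{n+1}C_k+hK(1+\ln n).
\]
As in \eqref{eq:bayes}, it follows that $\Lambda_n^\gamma\le R_T+\big(D+hK(1+\ln n)\big)/n$. Letting $n\to\infty$ completes the proof.
\end{proof}

\section{Conclusion}

We determined the minimax regret of incentive-based DR against fully rational consumers with general concave utilities, for every compact class that is closed under aggregation. Short menus of two-part tariffs approach this value, so baselines estimated from a consumer's own behavior cannot improve the worst case. Online learning remains useful for the distribution of supply costs, which the consumer cannot manipulate. Two questions remain open: the optimal rate at which an online mechanism can approach the minimax value, and the form of the optimal mechanism when a nonlinear supply cost couples the consumers.

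\end{document}
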